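# Rare Events of Transitory Multi-Server Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study congestion in a network of multi-server first-come-first-served stations that starts empty and is visited by $n$ jobs. Routing is Markovian. Service times are strictly positive and i.i.d. at each station, with arbitrary distributions. Arrivals, services and routing are mutually independent.

We show that the number in system is exactly a maximum, over candidate sets of busy periods, of a deterministic term plus a scaled log-likelihood ratio. Both terms come from a backward renewal equation. This identity takes the place of Reich's formula for the single-server workload, and we draw two consequences from it.

First, when the arrivals are i.i.d., a single inf–sup formula bounds the upper tail from above and from below, at every $n$ and every threshold, up to a constant factor and a shift $C\sqrt n$ in the threshold. The constants depend only on the number of stations, the horizon and the service distributions. Second, for feed-forward networks with arbitrarily dependent arrival epochs, we determine the log moment generating function at any fixed positive argument to within $O(\sqrt{n\log n})$ per station, uniformly over all distributions and all numbers of servers.

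## 1. Introduction

We estimate the probability of heavy congestion in a transitory network of multi-server queues at every population size. A queueing model is called *transitory* [8] when only finitely many jobs ever enter it. The standard example is the $RS/GI/1$ queue, in which $n$ jobs choose i.i.d. ('randomly scattered') arrival epochs and share one server.

Honnappa [7] established a large deviations principle (LDP) for the workload of that queue, with uniform scattering and service times divided by $n$. The LDP serves there as a substitute for the exceedance probability at fixed $n$. The paper closes with three questions.

- What happens for general scattering distributions, including those without a density?
- How are the random variables twisted when the queue passes through underload, overload and critical load?
- What happens under other scalings?

Glynn and Honnappa [5] found the overflow exponent when the scattering distribution has a positive continuous density. Both papers rest on Reich's formula [17], which writes the workload as a maximum of net inputs over time intervals. The call centers that motivate the model, however, have many servers, and Reich's formula does not apply to them.

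What is known for many servers and general service times is mostly asymptotic or one-sided. Reed [16] and Puhalskii and Reed [15] obtain fluid and diffusion-scale limits from a nonlinear renewal equation. Puhalskii [13] proves a sample path moderate deviations principle for one nearly critical station, under a growth condition on the deviation scale. Gamarnik and Goldberg [4] and Goldberg and Li [6] obtain upper bounds by keeping all servers busy. LDPs are available for infinite-server queues [2] and for generalized Jackson networks of single-server stations [14]. We are not aware of earlier matching tail bounds at finite $n$ for multi-server stations with general service times.

Our results are easiest to describe for one station with $N$ servers. Let $X(t)$ be the number in system at time $t$, let $\nu$ be a service time, and let $T$ be an arrival epoch. Take $\theta\ge0$ and a finite union of intervals $B\subset[0,t)$, thought of as the times at which all servers are busy. There is a unique pair of nondecreasing left-continuous functions $\psi,\chi$, equal to $\theta$ and $0$ from time $t$ on, such that
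$$
\psi(s)+\chi(s)=\log \mathbb E\exp\big(\chi(s+\nu)+\theta\mathbf 1_{\{s+\nu>t\}}\big),
$$
$\chi$ increases only on $B$, and $\psi$ increases only off $B$. Set
$$
\Lambda_B(\theta)=n\log\mathbb E\,e^{\psi(T)\mathbf 1_{\{T\le t\}}}+N\chi(0),
\qquad
J(x)=\inf_B\,\sup_{\theta\ge0}\,\{\theta x-\Lambda_B(\theta)\}.
$$
Theorem 3.1 is the pathwise identity
$$
\theta X(t)=\max_B\,\{\Lambda_B(\theta)+\log L_{B,\theta}\},
$$
where each $L_{B,\theta}$ is an explicit likelihood ratio. Our main result, Theorem 5.1, states that for i.i.d. arrival epochs and all $n$, $N$ and $x$,
$$
\tfrac12\,e^{-J(x+C\sqrt n)}\ \le\ \mathbb P(X(t)\ge x)\ \le\ C\,e^{-J(x-C\sqrt n)} .
$$
Here $C$ depends only on $t$ and the service distribution. No density, moment or load condition is needed, and the shift is negligible on every moderate or large deviation scale. Both theorems are proved for the total population of a network with arbitrary Markov routing, including feedback. In that case $C$ also depends on the number of stations.

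The constant $C$ grows when service times shrink, so Theorem 5.1 is not informative in the accelerated scaling of [7]. Theorem 4.1 covers that scaling and every other one, at the level of exponential moments. For feed-forward networks it determines $\log\mathbb E e^{\theta X(t)}$, $\theta>0$, with an error that does not depend on the distributions or on the horizon.

Three of our tools have precedents. Exponential martingales normalized to be neutral at service completions are used for single-server networks by Miyazawa [11]. The chaining bound for a supremum of likelihood ratios follows Opper and Haussler [12] and Cesa-Bianchi and Lugosi [3]. The lower bound uses the monotonicity of networks whose marks are attached to stations, as in Baccelli and Foss [1]. We prove the versions that we need.

### 1.1. Notation

The horizon $t>0$ is fixed. Let $\mathcal M$ be the set of bounded, nondecreasing, left-continuous functions on $[0,\infty]$ that are constant on $(t,\infty]$. Each $g\in\mathcal M$ defines a measure on $[0,t]$ by $dg([0,s))=g(s)-g(0)$, so that
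$$
g(s)=g(\infty)-\int \mathbf 1_{\{s\le r\}}\,dg(r). \tag{1.1}
$$
Unmarked integrals are over $[0,t]$. Counting processes are right-continuous.

**Definition 1.1 (Splitting function).** A *splitting function* is a nondecreasing 1-Lipschitz map $\phi:\mathbb R\to\mathbb R$. If $\phi$ is one, then so is $y\mapsto y-\phi(y)$.

We use three standard inequalities.

- *Hoeffding's lemma.* If $\xi$ takes values in an interval of length $b$, then $\mathbb Ee^{\xi-\mathbb E\xi}\le e^{b^2/8}$.
- *Kolmogorov's inequality.* A Poisson process $\Pi$ with mean function $m$ satisfies $\mathbb P(\sup_{[0,t]}|\Pi-m|>a)\le m(t)/a^2$.
- *The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality* [10]. If $\Pi(s)$ counts how many of $n$ i.i.d. variables are at most $s$, then $\mathbb P(\sup|\Pi-\mathbb E\Pi|>a)\le2e^{-2a^2/n}$.

## 2. Model

There are $d$ stations, empty before time $0$. Station $k$ has $N_k\ge1$ servers and unlimited waiting room. It serves in order of arrival and never idles a server while a job waits.

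Job $i\in\{1,\dots,n\}$ enters station $\kappa_i$ at time $T_i\in[0,\infty]$, where $T_i=\infty$ means that the job never comes. The joint law of the pairs $(T_i,\kappa_i)$ is arbitrary in Sections 3 and 4. In Section 5 the pairs are i.i.d.

The $j$th service begun at station $k$ carries the mark $(\nu_{kj},\rho_{kj})$. The duration $\nu_{kj}$ has distribution function $G_k$, with $G_k(0)=0$. The destination $\rho_{kj}$ equals $l\in\{0,1,\dots,d\}$ with probability $p_{kl}$, where $0$ denotes the exit. All durations and destinations are independent of each other and of the external arrivals. We write $\nu_k$ for a generic duration at station $k$.

**Definition 2.1 (Schedule).** A *schedule* is a finite list of services $(k,\tau,\nu,\rho)$. Each has a station $k$, a starting time $\tau\in[0,t]$, a duration $\nu>0$ and a destination $\rho$.

Given a schedule and $s\in[0,t]$, we count the following events in $[0,s]$:

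- $K_k(s)$ counts services begun at $k$;
- $D_{kl}(s)$ counts services completed at $k$ with destination $l$;
- $A^{\rm ex}_l(s)$ counts external arrivals to $l$, with $A^{\rm ex}_0=0$.

Put
$$
A^{\rm ex}=\sum_l A_l^{\rm ex},\qquad A_l=A_l^{\rm ex}+\sum_{k=1}^dD_{kl},\qquad D_k=\sum_{l=0}^dD_{kl}. \tag{2.1}
$$
The numbers of waiting jobs, of idle servers and of jobs in the network are
$$
Q_k=A_k-K_k,\qquad I_k=N_k+D_k-K_k,\qquad X=A^{\rm ex}-A_0 .
$$
A general schedule need not be feasible, so $Q_k$ and $I_k$ may be negative.

The *actual schedule* consists of the services that the network begins by time $t$. It is a.s. finite, by Lemma 3.4 with $\theta=0$, and it satisfies
$$
K_k=\min(A_k,\,N_k+D_k),\qquad\text{that is,}\qquad\min(Q_k,I_k)=0. \tag{2.2}
$$
Unless we say otherwise, all processes refer to the actual schedule.

Fix a probability measure $\mu$ on $[0,t]$. We study
$$
Y=\int X\,d\mu\in[0,n].
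$$
The point mass at $t$ gives $Y=X(t)$. The uniform measure gives the total time that jobs spend in the network during $[0,t]$, divided by $t$.

Let $\nu_*$ have distribution function $\max_kG_k$, and let $S_j$ be a sum of $j$ independent copies of $\nu_*$. The service distributions enter our constants only through
$$
U=\sum_{j\ge0}2^j\,\mathbb P(S_j\le t)\ \ge 1. \tag{2.3}
$$
This sum is finite, because $\mathbb P(S_j\le t)\le e^{\lambda t}(\mathbb Ee^{-\lambda\nu_*})^j$ and $\mathbb Ee^{-\lambda\nu_*}\to0$ as $\lambda\to\infty$.

We proceed in three steps. We first construct a family of changes of measure and express $Y$ as a maximum over it. We then show that a small subfamily nearly attains this maximum, which gives the exponential moments. Finally, we bound the tail from above by chaining, and from below by comparing the actual schedule with a planned one.

## 3. A Reich Formula for the Number in System

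### 3.1. Twists

For $g\in\mathcal M$ define
$$
\mathcal H_kg(s)=\log\mathbb E\,e^{g(s+\nu_k)}.
$$
Then $\mathcal H_kg\in\mathcal M$, and $\mathcal H_kg=g(\infty)$ on $[t,\infty]$.

**Definition 3.1 (Twist).** A *twist* $\gamma$ of strength $\theta\ge0$ consists of functions $\psi_k,\chi_k\in\mathcal M$, $1\le k\le d$, with $\psi_k(\infty)=\theta$ and $\chi_k(\infty)=0$, such that
$$
h_k:=\psi_k+\chi_k=\mathcal H_k(\chi_k+f_k),
\qquad
f_k:=\log\sum_{l=0}^dp_{kl}e^{\psi_l},
\qquad
\psi_0(s):=\theta\,\mu([0,s)). \tag{3.1}
$$

One may read $\psi_k(s)$ as the cost of a job that reaches station $k$ at time $s$, and $-\chi_k(s)$ as the value of a server that is free there at time $s$. Equation (3.1) says that starting a service is exponentially neutral.

Since $h_k(t)=\theta$, every twist has $\psi_k=\theta$ and $\chi_k=0$ on $[t,\infty]$ for $k\ge1$. The right side of (3.1) at $s$ involves only later times, so we may also speak of a twist on $[s,\infty]$. We write
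$$
\|\gamma-\gamma'\|_s=\max_{1\le k\le d}\ \sup_{r\ge s}\ \max\{|\psi_k-\psi_k'|(r),\,|\chi_k-\chi'_k|(r)\},
$$
and we drop the subscript when $s=0$. This distance is at least $|\theta-\theta'|$, so it also bounds $|\psi_0-\psi_0'|$.

**Lemma 3.1.** *Let $g,g'\in\mathcal M$ and $s\geq 0$.*

*(a) The law $e^{g(s+v)-\mathcal H_kg(s)}G_k(dv)$ is stochastically larger than that of $\nu_*$.*

*(b) If $|g-g'|\le w$ on $(s,\infty)$ and $w$ is nonincreasing, then $|\mathcal H_kg(s)-\mathcal H_kg'(s)|\le\mathbb Ew(s+\nu_*)$.*

*(c) Let $w\ge0$ be bounded and measurable on $[s_0,t]$, and suppose that there*
$$
w(s)\le\varepsilon+2\,\mathbb E[w(s+\nu_*);\,s+\nu_*\le t].
$$
*Then $w\le\varepsilon U$ on $[s_0,t]$.*

*Proof.* (a) The law has a nondecreasing density with respect to $G_k$, and $G_k\le\max_lG_l$.

(b) Let $\mathbb E_g$ denote expectation under the law in (a). Jensen's inequality and (a) give
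$$
\mathcal H_kg'(s)-\mathcal H_kg(s)=\log\mathbb E_g\,e^{(g'-g)(s+\nu)}\ge-\mathbb E_g\,w(s+\nu)\ge-\mathbb Ew(s+\nu_*).
$$
Now exchange $g$ and $g'$.

(c) Iterating $m$ times gives $w\le\varepsilon U+2^m\mathbb P(S_m\le t)\sup w$. The last term tends to zero. ∎

**Lemma 3.2.** *Every twist satisfies $0\le\psi_k\le\theta$ and $-\theta U\le\chi_k\le0$.*

*Proof.* The upper bounds follow from monotonicity.

Let $w=\max_l\max(-\psi_l,0)$. This function is nonincreasing and vanishes beyond $t$. Jensen's inequality and the monotonicity of $\chi_k$ give
$$
\psi_k(s)=h_k(s)-\chi_k(s)\ge\mathbb Ef_k(s+\nu_k)\ge-\mathbb Ew(s+\nu_*).
$$
So $w=0$ by Lemma 3.1(c), and hence $f_k\ge0$. It follows that
$$
-\chi_k(s)=\psi_k(s)-h_k(s)\le\theta+\mathbb E[-\chi_k(s+\nu_*)],
$$
and Lemma 3.1(c) applies again. ∎

A twist is determined once we say how $h_k$ is divided between $\psi_k$ and $\chi_k$.

**Lemma 3.3.** *Let $0\le s_0<s_1\le t$ and let $\gamma$ be a twist on $[s_1,\infty]$. Let $\phi_k$ be splitting functions with $\phi_k(h_k(s_1))=\psi_k(s_1)$. Then $\gamma$ extends uniquely to a twist on $[s_0,\infty]$ with $\psi_k=\phi_k(h_k)$ on $[s_0,s_1]$.*

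*If $\gamma'$ and $\phi_k'$ are a second set of such data, with $\|\gamma-\gamma'\|_{s_1}\le\eta$ and $\sup|\phi_k-\phi_k'|\le\eta$ for all $k$, then $\|\gamma-\gamma'\|_{s_0}\le3U\eta$.*

*Proof.* Consider all bounded, nondecreasing, left-continuous extensions of $(\psi_k,\chi_k)_k$ to $[s_0,\infty]$. Given one, compute $g_k=\mathcal H_k(\chi_k+f_k)$, and on $[s_0,s_1]$ replace $(\psi_k,\chi_k)$ by $(\phi_k(g_k),\,g_k-\phi_k(g_k))$. The condition at $s_1$ ensures that the result is again such an extension.

If two extensions are at distance $w(s)$ on $[s,\infty]$, then by Lemma 3.1(b) their images are at distance at most $2\mathbb Ew(s+\nu_*)$. The map is therefore a contraction for the complete metric $\sup_{s_0\le s\le s_1}e^{\lambda s}w(s)$ whenever $2\mathbb Ee^{-\lambda\nu_*}<1$. Its fixed point is the required extension.

For the second claim put $w(s)=\|\gamma-\gamma'\|_s$. The same estimate gives $w(s)\le\eta+2\mathbb Ew(s+\nu_*)$. Since $w\le\eta$ beyond $t$, Lemma 3.1(c) applies with $\varepsilon=3\eta$. ∎

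Let $\mathcal B$ be the set of tuples $B=(B_1,\dots,B_d)$ in which each $B_k$ is a finite union, possibly empty, of intervals $[s,s')\subset[0,t)$.

**Proposition 3.1.** *For $B\in\mathcal B$ and $\theta\ge0$ there is a unique twist $\gamma(B,\theta)$ of strength $\theta$ such that*
$$
d\psi_k(B_k)=0\quad\text{and}\quad d\chi_k([0,t)\setminus B_k)=0,\qquad 1\le k\le d .
$$
*The map $\theta\mapsto\gamma(B,\theta)$ is continuous for $\|\cdot\|$.*

*Proof.* Divide $[0,t)$ into $m$ intervals $[s_0,s_1)$, each of which lies inside or outside every $B_k$. Work backwards from $t$ and apply Lemma 3.3 on each interval. Use $\phi_k\equiv\psi_k(s_1)$ if the interval lies inside $B_k$, and $\phi_k(y)=y-\chi_k(s_1)$ otherwise. The lemma gives existence, uniqueness and the bound $\|\gamma(B,\theta)-\gamma(B,\theta')\|\le(3U)^m|\theta-\theta'|$. ∎

### 3.2. The representation

For a twist $\gamma$ define
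$$
\Psi_\gamma=\sum_{i=1}^n(\psi_{\kappa_i}-\psi_0)(T_i),
\qquad
\Lambda(\gamma)=\log\mathbb E\,e^{\Psi_\gamma}+\sum_{k=1}^dN_k\chi_k(0). \tag{3.2}
$$
For any schedule define
$$
L_\gamma=\frac{e^{\Psi_\gamma}}{\mathbb Ee^{\Psi_\gamma}}\prod_{(k,\tau,\nu,\rho)}\exp\big\{(\chi_k+\psi_\rho)(\tau+\nu)-h_k(\tau)\big\}. \tag{3.3}
$$
When $\gamma=\gamma(B,\theta)$ we write $\Lambda_B(\theta)$ and $L_{B,\theta}$. Note that $\Lambda_B(0)=0$. Let $V$ be the number of services in the actual schedule.

**Lemma 3.4.** *For the actual schedule, $\mathbb EL_\gamma=1$. The measure $\mathbb P_\gamma=L_\gamma\mathbb P$ satisfies $\mathbb E_\gamma2^{V/n}\le1+U$.*

*Proof.* Reveal the external arrivals first. Then reveal the marks in the order in which services begin, breaking ties by station and index. Durations are positive, so the time, station and job of the next service are determined by what has already been revealed.

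Define a twisted evolution as follows. Give the arrivals the density $e^{\Psi_\gamma}/\mathbb Ee^{\Psi_\gamma}$. Give each mark the conditional density equal to its factor in (3.3). By (3.1), these are probability densities.

By Lemma 3.1(a) with $g=\chi_k+f_k$, each duration is, conditionally on the past, stochastically larger than $\nu_*$. Let $V_i$ be the number of services that job $i$ begins by time $t$. The event $\{V_i>j\}$ then has twisted probability at most $\mathbb P(S_j\le t)$. Hence $2^{V_i}$ has twisted mean at most $1+U$. By convexity, the same holds for $2^{V/n}$.

In particular $V$ is finite in the twisted evolution. On each event $\{V=m\}$, the density of that evolution with respect to $\mathbb P$ is $L_\gamma$. Summing over $m$ completes the proof. ∎

**Lemma 3.5.** *For every twist and every schedule,*
$$
\theta Y=\Lambda(\gamma)+\log L_\gamma+R_\gamma,
\qquad
R_\gamma:=\sum_{k=1}^d\Big(\int Q_k\,d\psi_k+\int I_k\,d\chi_k\Big). \tag{3.4}
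$$

*Proof.* Write $h_k=\psi_k+\chi_k$ and apply (1.1) to every term of $\log L_\gamma+\log\mathbb Ee^{\Psi_\gamma}$. The values at $\infty$ cancel within each arrival and within each service. What remains is
$$
\int(A^{\rm ex}-A_0)\,d\psi_0+\sum_k\int(K_k-A_k)\,d\psi_k+\sum_k\int(K_k-D_k)\,d\chi_k .
$$
Now use $d\psi_0=\theta\,d\mu$, $K_k-D_k=N_k-I_k$ and $\int d\chi_k=-\chi_k(0)$. ∎

**Theorem 3.1 (Reich Formula for Multi-Server Networks).** *In the model of Section 2, almost surely, for every $\theta\ge0$,*
$$
\theta Y=\max_{B\in\mathcal B}\ \{\Lambda_B(\theta)+\log L_{B,\theta}\}.
$$
*For every $\theta$, the maximum is attained at the actual busy sets $B_k=\{s\in[0,t):I_k(s)=0\}$.*

*Proof.* By (2.2), $R_\gamma\ge0$ for every twist. The actual busy sets belong to $\mathcal B$. For these sets, $d\chi_k$ is carried by $\{I_k=0\}$ and $d\psi_k$ is carried by $\{I_k>0\}\subset\{Q_k=0\}$. So $R_\gamma=0$, and (3.4) gives the result. ∎

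As an example, take one station without feedback and $Y=X(t)$.

For $B=\emptyset$ we get $\chi=0$ and $e^{\psi(s)}=1+(e^\theta-1)\mathbb P(\nu>t-s)$. So $\Lambda_\emptyset$ is the log moment generating function of the infinite-server queue.

For $B=[b,t)$ we get $\psi=\theta$ on $[b,t]$ and
$$
\chi(s)=\log\mathbb E\,e^{-\theta M(t-\max(s,b))},\qquad 0\le s\le t,
$$
where $M(r)$ is the number of services that a continuously busy server completes in time $r$. Jobs arriving in $[b,t]$ then count fully, and the output of $N$ busy servers is subtracted, as in Reich's formula. Earlier jobs count with the weight $\psi(s)$ given by (3.1).

## 4. Exponential Moments for Any Number of Servers

In this section the network is *feed-forward*: the stations are numbered so that $p_{kl}=0$ unless $l<k$. Each station then begins at most $n$ services.

Fix $\theta>0$ and an integer $q\ge1$. Put $\delta=\theta/q$ and $y_j=\theta-j\delta$ for $j\ge0$. A *staircase* is a splitting function that equals $\theta$ on $[\theta,\infty)$ and has slope $0$ or $1$ on each cell $[y_{j+1},y_j]$.

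By Lemma 3.3, any staircases $\phi_1,\dots,\phi_d$ determine a twist with $\psi_k=\phi_k(h_k)$. Let $\mathcal S$ be the set of twists obtained in this way. Stations $1,\dots,k$ form a network by themselves, so $(\psi_k,\chi_k)$ depends only on $\phi_1,\dots,\phi_k$.

**Lemma 4.1.** *For every outcome there is a twist $\gamma\in\mathcal S$ with $R_\gamma\le d\,n\delta$.*

*Proof.* Suppose that $\phi_1,\dots,\phi_{k-1}$ have been chosen. We choose $\phi=\phi_k$ so that station $k$ contributes at most $n\delta$ to $R_\gamma$. We drop the index $k$.

We first show that the set $O_j=\{s:h(s)<y_j\}$ depends only on the slopes of the first $j$ cells. Let two staircases agree on $[y_j,\infty)$, and let $h$ and $\tilde h$ be the corresponding solutions. On the terminal interval $\{h\ge y_j\}$, the first solution also solves the problem for the second staircase. So $h=\tilde h$ there, by uniqueness in Lemma 3.3. By symmetry, $\{h\ge y_j\}=\{\tilde h\ge y_j\}$.

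We may therefore choose the slopes one after another. Let $A^j$, $K^j$ and $D^j$ be the suprema of $A$, $K$ and $D$ over the initial interval $O_j\subset[0,t)$, and let them be $0$ if $O_j$ is empty. By (2.2), $K^j=\min(A^j,N+D^j)$. Give the cell $[y_{j+1},y_j]$ slope $1$ if $K^j=A^j$, and slope $0$ otherwise.

For $y\in[h(0),\theta)$ let $r(y)=\max\{s:h(s)\le y\}$. Then $r(y)<s$ exactly when $y<h(s)$. Writing $\dot\phi$ for the slope, we obtain
$$
\int Q\,d\psi+\int I\,d\chi=\int_{h(0)}^{\theta}\big[\dot\phi(y)\,Q(r(y))+(1-\dot\phi(y))\,I(r(y))\big]\,dy .
$$
If $y_{j+1}<y<y_j$, then $r(y)$ belongs to $O_j$ and is an upper bound for $O_{j+1}$. On a cell of slope $1$ this gives
$$
Q(r(y))\le A^j-K^{j+1}=K^j-K^{j+1}.
$$
On a cell of slope $0$ it gives
$$
I(r(y))\le N+D^j-K^{j+1}=K^j-K^{j+1}.
$$
The integral is thus at most $\delta\sum_j(K^j-K^{j+1})\le n\delta$. ∎

Put $N_*=\min(n,N_1,\dots,N_d)$.

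**Lemma 4.2.** *We have*
$$
\sum_{\gamma\in\mathcal S}\exp\Big(\frac1{n\delta}\sum_kN_k\chi_k(0)\Big)\le\big[e\,(1+n/N_*)^{q+1}\big]^d .
$$

*Proof.* Fix the pairs $(\psi_l,\chi_l)$ for $l<k$, and consider the possible pairs at station $k$. For each pair take a staircase that produces it. Give slope $1$ to every cell whose interior misses $(h_k(0),\theta)$. This does not change the pair.

The staircase now has a finite number $m$ of flat cells. All but at most one of them lie in $[h_k(0),\theta]$, so $\chi_k(0)\le-(m-1)\delta$. Since $\psi_k\ge0$, each flat cell has at most $q$ sloping cells above it. There are $\binom{m+q}{q}$ staircases with $m$ flat cells and this property. The sum over station $k$ is therefore at most
$$
\sum_{m\ge0}\binom{m+q}{q}e^{-(m-1)N_*/n}=\frac{e^{N_*/n}}{(1-e^{-N_*/n})^{q+1}}\le e\,(1+n/N_*)^{q+1}.
$$
Apply this for $k=d,d-1,\dots,1$ in turn. ∎

**Theorem 4.1 (Exponential Moments).** *Let the network be feed-forward and let $\theta>0$. Let $\Lambda^*(\theta)$ be the supremum of $\Lambda(\gamma)$ over all twists of strength $\theta$, and put $\zeta=1+\log(1+n/N_*)$. For every joint law of the arrivals, all service distributions on $(0,\infty)$ and every horizon,*
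$$
\Lambda^*(\theta)\ \le\ \log\mathbb E\,e^{\theta Y}\ \le\ \Lambda^*(\theta)+3d\sqrt{n\theta\zeta}.
$$

*Proof.* The lower bound follows from (3.4), since $R_\gamma\ge0$ and $\mathbb EL_\gamma=1$.

When every $B_k$ is empty we have $\chi_k=0$, and $\psi_k\ge f_k\ge\psi_0$ by induction on $k$. Hence $\Lambda^*(\theta)\ge0$. Put $z=\sqrt{n\theta/\zeta}$. If $z\le3$, the upper bound follows from $\theta Y\le n\theta\le3\sqrt{n\theta\zeta}$.

Otherwise take $q=\lceil z\rceil\le n\theta$, so that $\lambda:=1/(n\delta)\le1$. Since $\Psi_\gamma\le n\theta$,
$$
\Lambda(\gamma)\le(1-\lambda)\Lambda^*(\theta)+\lambda\Big(n\theta+\sum_kN_k\chi_k(0)\Big)\le\Lambda^*(\theta)+q+\lambda\sum_kN_k\chi_k(0).
$$
Lemma 4.1 and (3.4) give $e^{\theta Y}\le e^{dn\delta}\sum_{\gamma\in\mathcal S}e^{\Lambda(\gamma)}L_\gamma$. Take expectations and use Lemma 4.2:
$$
\log\mathbb Ee^{\theta Y}-\Lambda^*(\theta)\le d\Big(\frac{n\theta}q+(q+1)\zeta\Big)\le d\,\zeta(2z+2)\le3d\,\zeta z .
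$$
This is the stated bound. ∎

For fixed $\theta$ and $d$ the error is $o(n)$, however the distributions and the staffing vary with $n$. This includes one server with service times $\nu/n$, as in [7], a number of servers proportional to $n$, and every regime in between.

## 5. Tail Bounds for the Number in System

We return to arbitrary routing, and we assume from now on that the pairs $(T_i,\kappa_i)$ are i.i.d. They remain i.i.d. under each $\mathbb P_\gamma$. Define the nonnegative, nondecreasing functions
$$
J_B(x)=\sup_{\theta\ge0}\{\theta x-\Lambda_B(\theta)\},\qquad J(x)=\inf_{B\in\mathcal B}J_B(x). \tag{5.1}
$$
The constants $C$ and $C_1$ depend only on $d$ and $U$, and $C$ may change from line to line.

### 5.1. The upper bound

Let $\mathcal T_\Theta$ be the set of twists of strength at most $\Theta$.

**Lemma 5.1.** *For all $\Theta,\varepsilon>0$, the set $\mathcal T_\Theta$ contains an $\varepsilon$-net for $\|\cdot\|$ with at most $e^{C\Theta/\varepsilon}$ elements.*

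*Proof.* For $s<s'$ we have $0\le\psi_k(s')-\psi_k(s)\le h_k(s')-h_k(s)$. So $\psi_k=\phi_k(h_k)$ for a splitting function $\phi_k$. We choose $\phi_k$ linear across gaps in the range of $h_k$ and constant beyond that range. By Lemma 3.2, it takes values in $[0,\Theta]$ and is constant on each side of $[-\Theta U,\Theta]$. Its limit at $+\infty$ is $\theta$.

Put $\eta=\varepsilon/(3U)$. By Lemma 3.3 with $[s_0,s_1]=[0,t]$, two twists are within $\varepsilon$ whenever their splitting functions are uniformly within $\eta$. If $\eta\ge\Theta$, one element therefore suffices.

Otherwise record $\lfloor2\phi_k/\eta\rfloor$ on a grid of mesh $\eta/2$ covering $[-\Theta U,\Theta]$. Successive entries differ by $0$ or $1$, so there are at most $e^{C\Theta/\eta}$ records. Functions with the same record are within $\eta$. Choose one twist for each record that occurs. ∎

**Lemma 5.2.** *For every $\Theta>0$,*
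$$
\mathbb E\sup_{\gamma\in\mathcal T_\Theta}L_\gamma\le C\,e^{C_1\Theta\sqrt n}.
$$

*Proof.* The supremum is measurable, since $L_\gamma$ is continuous in $\gamma$ and $\mathcal T_\Theta$ is separable.

Define $\varepsilon_0$ by $108\,n\varepsilon_0^2=\log2$, and put $\varepsilon_j=2^{-j}\varepsilon_0$. By Lemma 5.1 there are $\varepsilon_j$-nets $\mathcal N_j$ with $\log|\mathcal N_j|\le2^jH$, where $H=C\Theta\sqrt n$.

Fix $\gamma_0\in\mathcal N_0$ and work under $\mathbb P_{\gamma_0}$. Reveal the arrivals one at a time, and then the marks as in Lemma 3.4. Then $\log(L_\gamma/L_{\gamma_0})$ is a sum of $n+V$ terms. The exponential of each term has conditional mean one, so each term has nonpositive conditional mean. Let $Z_\gamma$ be the sum of these terms after their conditional means have been subtracted. Then
$$
\log(L_\gamma/L_{\gamma_0})\le Z_\gamma,\qquad Z_{\gamma_0}=0 .
$$

The normalizing constants, including $h_k(\tau)$, are known before the corresponding variable is revealed, so they cancel in $Z_\gamma$. If $\|\gamma-\gamma'\|\le\varepsilon$, each increment of $Z_\gamma-Z_{\gamma'}$ thus lies, conditionally on the past, in an interval of length $4\varepsilon$. Hoeffding's lemma and optional stopping give, for every $b>0$,
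$$
\mathbb E_{\gamma_0}\exp\big\{b(Z_\gamma-Z_{\gamma'})-2b^2\varepsilon^2(n+V)\big\}\le1. \tag{5.2}
$$

For $j\ge1$, let $\Delta_j$ be the maximum of $Z_\gamma-Z_{\gamma'}$ over $\gamma\in\mathcal N_j$ and $\gamma'\in\mathcal N_{j-1}$ with $\|\gamma-\gamma'\|\le3\varepsilon_j$. The series $\sum_j\Delta_j$ converges absolutely. Telescoping along the nets shows that $Z_\gamma\le\sum_j\Delta_j$ for all $\gamma\in\mathcal T_\Theta$ within $\varepsilon_0$ of $\gamma_0$. By (5.2) with $b=3^j$ and a union bound,
$$
\mathbb E_{\gamma_0}\exp\big\{3^j\big(\Delta_j-18\cdot3^j\varepsilon_j^2(n+V)\big)\big\}\le e^{2^{j+1}H}.
$$
We have $\sum_{j\ge1}3^{-j}=\frac12$ and $\sum_{j\ge1}18\cdot3^j\varepsilon_j^2=54\varepsilon_0^2$. Hölder's inequality with exponents $2,3,3^2,\dots$ and Lemma 3.4 now give
$$
\mathbb E_{\gamma_0}e^{\sum_j\Delta_j}\le e^{4H}\big(\mathbb E_{\gamma_0}e^{108\varepsilon_0^2(n+V)}\big)^{1/2}\le e^{4H}\sqrt{2(1+U)} .
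$$
This bounds the $\mathbb P$-expectation of the supremum of $L_\gamma$ over the $\varepsilon_0$-ball around $\gamma_0$. Sum over the at most $e^H$ elements of $\mathcal N_0$. ∎

**Proposition 5.1.** *For every $x$, $\ \mathbb P(Y\ge x)\le C\,e^{-J(x-C\sqrt n)}$.*

*Proof.* Put $x'=x-(C_1+1)\sqrt n$ and let $z<J(x')$. Consider an outcome with $Y\ge x$, and let $B$ be its actual busy sets. There is a $\theta$ with $\theta x'-\Lambda_B(\theta)>z$. By Theorem 3.1,
$$
\log L_{B,\theta}=\theta Y-\Lambda_B(\theta)>z+(C_1+1)\theta\sqrt n .
$$
Split according to the integer $m\ge1$ with $m-1\le\theta\sqrt n<m$. Markov's inequality and Lemma 5.2 give
$$
\mathbb P(Y\ge x)\le\sum_{m\ge1}e^{-z-(C_1+1)(m-1)}\,Ce^{C_1m}\le Ce^{-z}.
$$
Let $z$ increase to $J(x')$. ∎

### 5.2. The lower bound

The function $\Lambda_B$ is not the log moment generating function of a fixed random variable, so the usual proof of Cramér's lower bound is not available. Instead we plan all starting times in advance, slightly too early, and let monotonicity compare the plan with the actual schedule.

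Fix $B\in\mathcal B$ and put $a=30\,dU\sqrt n$. For $\gamma=\gamma(B,\theta)$, let $\bar A_l^{\rm ex}=\mathbb E_\gamma A_l^{\rm ex}$ and
$$
\pi_{kl}(s,r)=p_{kl}\,\mathbb E\big[e^{(\chi_k+\psi_l)(s+\nu_k)-h_k(s)};\ s+\nu_k\le r\big].
$$
We seek distribution functions $\bar K_k$ of finite measures on $[0,t]$ such that
$$
\bar K_k=\min(\bar A_k,\,N_k+\bar D_k)+3a,
\qquad
\bar D_{kl}(r)=\int_{[0,r]}\pi_{kl}(s,r)\,d\bar K_k(s). \tag{5.3}
$$
Here $\bar A^{\rm ex}$, $\bar A_l$ and $\bar D_k$ are formed as in (2.1).

**Lemma 5.3.** *The system (5.3) has a unique solution, and $\sum_k\bar K_k(t)\le(n+3da)U$. The quantity $\bar Y_\theta=\int(\bar A^{\rm ex}-\bar A_0)\,d\mu$ is continuous in $\theta$.*

*Proof.* Restrict $\theta$ to a bounded interval. For fixed $v$, the map $s\mapsto e^{(\chi_k+\psi_l)(s+v)-h_k(s)}$ is a product of two monotone functions, which are uniformly bounded by Lemma 3.2. Integration by parts therefore gives, for two candidates $\bar K$ and $\bar K'$,
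$$
|\bar D_{kl}-\bar D'_{kl}|(r)\le c\,\mathbb E\Big[\sup_{s\le r-\nu_k}|\bar K_k-\bar K_k'|(s);\ \nu_k\le r\Big].
$$
The constant $c$ is uniform on the chosen interval of $\theta$.

For large $\lambda$, the right side of (5.3) is thus a contraction for the complete metric $\max_k\sup_re^{-\lambda r}|\bar K_k-\bar K_k'|(r)$, uniformly on that interval. By Proposition 3.1 the map depends continuously on $\theta$. Hence so do its fixed point and $\bar Y_\theta$.

Let $\bar K=\sum_k\bar K_k$. By Lemma 3.1(a), $\sum_l\pi_{kl}(s,r)\le\mathbb P(\nu_*\le r-s)$. It follows that
$$
\bar K(r)\le n+3da+\mathbb E[\bar K(r-\nu_*);\ \nu_*\le r].
$$
Apply Lemma 3.1(c) to $w(s)=\bar K(t-s)$. ∎

**Lemma 5.4.** *For every $\theta\ge0$,*
$$
\mathbb P(Y\ge\bar Y_\theta-2a)\ge\tfrac12\exp\big\{\Lambda_B(\theta)-\theta(\bar Y_\theta+14\,adU)\big\}.
$$

*Proof.* *The plan.* Let $\sigma_{k1}\le\sigma_{k2}\le\cdots$ be the points, with multiplicity, of a Poisson process on $[0,t]$ with mean measure $d\bar K_k$. Take these processes independent of each other and of the model.

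The *planned schedule* consists of the services $(k,\sigma_{kj},\nu_{kj},\rho_{kj})$. It uses the same marks and external arrivals as the actual schedule. We put hats on its processes, and we write $\hat L$ for its value of (3.3).

By (3.1), $\hat{\mathbb P}=\hat L\,\mathbb P$ is a probability measure. Under $\hat{\mathbb P}$ the planned starting times keep their law, and given these times the marks are independent. So $\hat K_k$, $\hat D_k$ and $\sum_k\hat D_{kl}$ are Poisson processes whose mean functions are the corresponding barred functions.

*The plan follows its mean.* Let $\mathcal E$ be the event that all these Poisson processes, and also $A_1^{\rm ex},\dots,A_d^{\rm ex}$ and $A^{\rm ex}$, stay within $a$ of their $\hat{\mathbb P}$-means on $[0,t]$. Kolmogorov's inequality, the DKW inequality and Lemma 5.3 give
$$
\hat{\mathbb P}(\mathcal E^c)\le\frac{3(n+3da)U}{a^2}+2(d+1)e^{-2a^2/n}\le\frac12 .
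$$
On $\mathcal E$, equation (5.3) implies
$$
0\le\hat K_k-\min(\hat A_k,\,N_k+\hat D_k)\le6a,
\qquad
|\hat Y-\bar Y_\theta|\le2a. \tag{5.4}
$$

*The network lags behind the plan.* We claim that on $\mathcal E$ we have $K_k\le\hat K_k$ throughout $[0,t]$, for every $k$. If not, let $s$ be the first time at which one of these inequalities fails.

An actual service completed by time $s$ began strictly before $s$. The planned service with the same station and index therefore exists and began no later. It has the same duration and destination. So $D_{kl}(s)\le\hat D_{kl}(s)$ for all $k$ and $l$. Now (2.2) and (5.4) give $K_k(s)\le\hat K_k(s)$ for all $k$, a contradiction.

The claim implies $A_0\le\hat A_0$. Hence $Y\ge\hat Y\ge\bar Y_\theta-2a$ on $\mathcal E$.

*The cost of the plan.* By (5.4), $\hat Q_k\ge-6a$ and $\hat I_k\ge-6a$ on $\mathcal E$. By Lemma 3.2, the measure $d\psi_k+d\chi_k$ has mass at most $2\theta U$. Lemma 3.5, applied to the planned schedule, shows that on $\mathcal E$
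$$
\log\hat L\le\theta(\bar Y_\theta+2a)-\Lambda_B(\theta)+12\,adU\theta .
$$
Since $\mathbb P(\mathcal E)=\hat{\mathbb E}[\hat L^{-1};\mathcal E]$, the lemma follows. ∎

**Proposition 5.2.** *For every $x$, $\ \mathbb P(Y\ge x)\ge\frac12e^{-J(x+17adU)}$.*

*Proof.* It suffices to prove this with $J_B$ in place of $J$, for each $B$. Since $\bar Y_\theta$ is continuous, one of the following cases occurs.

- $\bar Y_0\ge x+2a$. Lemma 5.4 with $\theta=0$ gives $\mathbb P(Y\ge x)\ge\frac12$.
- $\bar Y_\theta=x+2a$ for some $\theta$. Lemma 5.4 gives $\mathbb P(Y\ge x)\ge\frac12e^{-J_B(x+16adU)}$.
- $\bar Y_\theta<x+2a$ for all $\theta$. A probability is at most one, so Lemma 5.4 gives $\Lambda_B(\theta)\le\theta(x+16adU)+\log2$ for all $\theta$. Then $J_B(x+17adU)=\infty$.

The claim holds in each case. ∎

Propositions 5.1 and 5.2 together prove our main result.

**Theorem 5.1 (Finite-Population Tail Bounds).** *In the model of Section 2, let the pairs $(T_i,\kappa_i)$ be i.i.d. There is a constant $C$, depending only on $d$ and on the number $U$ in (2.3), such that*
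$$
\tfrac12\exp\{-J(x+C\sqrt n)\}\ \le\ \mathbb P(Y\ge x)\ \le\ C\exp\{-J(x-C\sqrt n)\} .
$$
*This holds for all $n\ge1$ and $x\in\mathbb R$, all numbers of servers, all routing probabilities, all arrival distributions and all $\mu$.*

The order $\sqrt n$ of the shift in the lower bound cannot be reduced. Take one station without feedback, with $N=n$, $T_i=0$ and $G(t)=\frac12$. Then $X(t)$ is binomial, and $J$ is at most the binomial rate $J_\emptyset$. Suppose the lower bound held with a shift $o(\sqrt n)$ and some prefactor $c>0$. At $x=(n+y\sqrt n)/2$, the central limit theorem would show that the standard normal tail at $y$ is at least $ce^{-y^2/2}$ for all $y>0$. This is false.

Letting $n$ grow gives the overflow exponent.

**Corollary 5.1.** *In the setting of Theorem 5.1, fix $t$, $\mu$, the routing and all distributions, and let $N_k/n\to c_k\in(0,\infty)$. Define*
$$
\bar J(x)=\inf_{B\in\mathcal B}\sup_{\theta\ge0}\Big\{\theta x-\log\mathbb E\,e^{(\psi_{\kappa_1}-\psi_0)(T_1)}-\sum_kc_k\chi_k(0)\Big\},
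$$
*where $(\psi,\chi)=\gamma(B,\theta)$. At every continuity point $x$ of the nondecreasing function $\bar J:\mathbb R\to[0,\infty]$,*
$$
\lim_{n\to\infty}\frac1n\log\mathbb P(Y\ge nx)=-\bar J(x).
$$
*If $Y=X(t)$, $\mathbb P(T_1\le t)>0$ and $G_k(t)<1$ for all $k$, then $\bar J$ is finite and continuous at every $x<1$.*

*Proof.* By Lemma 3.2, replacing $N_k/n$ by $c_k$ changes $\Lambda_B(\theta)/n$ by at most $\theta U\sum_k|N_k/n-c_k|$. This amounts to a shift $o(1)$ in $x$, so Theorem 5.1 gives the limit.

Under the additional assumptions, (3.1) gives $h_k\ge\theta+\log(1-G_k(t))$. Hence both $\psi_k-\theta$ and $\chi_k$ are at least $\log(1-G_k(t))$. The expression in braces is then at most $c_0-\theta(1-x)$, with $c_0$ independent of $B$ and $\theta$. For $x\le1-\eta$, every supremum may therefore be restricted to $\theta\le c_0/\eta$. So $\bar J$ is finite and Lipschitz on $(-\infty,1-\eta]$. ∎

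### 5.3. Effective Bandwidths

The twist $\gamma(B,\theta)$ does not depend on the population size, the staffing or the arrival distribution. For $\theta>0$ we may therefore write
$$
\frac{\Lambda_B(\theta)}\theta=n\,\alpha(B,\theta)-\sum_kN_k\,\beta_k(B,\theta),
$$
where
$$
\alpha(B,\theta)=\frac1\theta\log\mathbb E\,e^{(\psi_{\kappa_1}-\psi_0)(T_1)},
\qquad
\beta_k(B,\theta)=-\frac{\chi_k(0)}\theta .
$$
Here $\alpha$ is the effective bandwidth of a job, and $\beta_k$ is the effective capacity of a server at station $k$. The busy sets $B$ take the place of the time-scale parameter in Kelly's theory [9]. Define
$$
x^*(z)=\sup_{B\in\mathcal B}\ \inf_{\theta>0}\Big\{n\,\alpha(B,\theta)-\sum_kN_k\,\beta_k(B,\theta)+\frac z\theta\Big\}.
$$

**Corollary 5.2.** *In the setting of Theorem 5.1, let $0<p<\frac12$. Then*
$$
\mathbb P(Y\ge x)\le p\quad\text{if }\ x>x^*\big(\log\tfrac Cp\big)+C\sqrt n,
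$$
$$
\mathbb P(Y\ge x)\ge p\quad\text{if }\ x<x^*\big(\log\tfrac1{2p}\big)-C\sqrt n .
$$

*Proof.* For $z>0$, the definitions give $J(x)\ge z$ when $x>x^*(z)$, and $J(x)\le z$ when $x<x^*(z)$. Apply Theorem 5.1. ∎

Because the arrival distribution is arbitrary, the bounds also apply to delays at a single station without feedback. Consider an extra job that joins the queue at time $r$, behind all jobs that have arrived by then. It waits longer than $w$ exactly when at least $N$ of those jobs are still present at time $r+w$. This is the event $\{X(r+w)\ge N\}$ for the model in which every epoch $T_i>r$ is moved to $\infty$.

The quantity studied in [7] is the wait of the $j$th arriving job. Write $T_i=F^{-1}(\xi_i)$, where $F$ is the distribution function of $T_i$ and the $\xi_i$ are i.i.d. uniform, and order the jobs by the $\xi_i$. Given that the $j$th smallest of these equals $v$, the earlier epochs are those of $j-1$ i.i.d. copies of $F^{-1}(v\xi_1)$. For $j\geq2$ and $F^{-1}(v)<\infty$, Theorem 5.1 thus bounds the conditional probability that job $j$ waits longer than $w>0$. The population is $j-1$, the horizon is $F^{-1}(v)+w$ and the threshold is $N$.

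## 6. Conclusions

The number in a multi-server network is a maximum over busy sets, just as the single-server workload is a maximum over time intervals. For i.i.d. arrivals this gives matching tail bounds at every population size, up to a constant factor and a shift of order $\sqrt n$. For feed-forward networks it gives the positive exponential moments under every scaling, with an explicit error.

The representation also shows how the change of measure depends on the load. While a station has idle servers, the cost $\psi_k$ of a job varies and the value of a server stays constant. While all its servers are busy, the two roles are exchanged.

Several questions remain. We have treated only upper tails of the total population, starting from an empty network. The population of an individual downstream station is not covered, because our argument needs monotone twists. The constant in Theorem 5.1 grows with the horizon, so steady-state estimates require a further argument. Finally, we do not know when the infimum in (5.1) can be restricted to sets with a bounded number of intervals, which would make the formula finite-dimensional.

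## References

[1] Baccelli, F. and Foss, S. (1994). Ergodicity of Jackson-type queueing networks. *Queueing Systems* **17**, 5–72.

[2] Blanchet, J., Chen, X. and Lam, H. Two-parameter sample path large deviations for infinite server queues. arXiv:1207.5164.

[3] Cesa-Bianchi, N. and Lugosi, G. (2001). Worst-case bounds for the logarithmic loss of predictors. *Machine Learning* **43**, 247–264.

[4] Gamarnik, D. and Goldberg, D. A. Steady-state $GI/GI/n$ queue in the Halfin–Whitt regime. arXiv:1103.1709.

[5] Glynn, P. W. and Honnappa, H. On Gaussian limits and large deviations for queues fed by high intensity randomly scattered traffic. arXiv:1708.05584.

[6] Goldberg, D. A. and Li, Y. Simple and explicit bounds for multi-server queues with $1/(1-\rho)$ scaling. arXiv:1706.04628.

[7] Honnappa, H. Rare events of transitory queues. arXiv:1705.08410.

[8] Honnappa, H., Jain, R. and Ward, A. R. On transitory queueing. arXiv:1412.2321.

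[9] Kelly, F. P. (1996). Notes on effective bandwidths. In *Stochastic Networks: Theory and Applications*, Oxford University Press, 141–168.

[10] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–1283.

[11] Miyazawa, M. Martingale approach for tail asymptotic problems in the generalized Jackson network. arXiv:1701.06252.

[12] Opper, M. and Haussler, D. (1999). Worst case prediction over sequences under log loss. In *The Mathematics of Information Coding, Extraction and Distribution*, Springer.

[13] Puhalskii, A. Moderate deviations of many-server queues in the Halfin–Whitt regime and weak convergence methods. arXiv:2305.01612.

[14] Puhalskii, A. On large queue lengths in generalised Jackson networks. arXiv:2512.19098.

[15] Puhalskii, A. and Reed, J. (2010). On many-server queues in heavy traffic. *Ann. Appl. Probab.* **20**, 129–195.

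[16] Reed, J. (2009). The $G/GI/N$ queue in the Halfin–Whitt regime. *Ann. Appl. Probab.* **19**, 2211–2269.

[17] Reich, E. (1958). On the integrodifferential equation of Takács. I. *Ann. Math. Statist.* **29**, 563–570.
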